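# Safety of Learned Perception Modules with Short-Range Errors: Mean Error Bounds and a Failure Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement-Robust Control Barrier Functions (MR-CBFs) guarantee safety when the perception error is at most $\epsilon$ at every state. Learning methods more often control the error on average. We show that the unmodified MR-CBF filter needs no uniform bound if the errors left by training are independent beyond a short distance $\gamma$. We consider smooth control affine systems in $\mathbb R^n$ with bounded inputs, a compact safe set with a strict barrier $h$, and small $\epsilon$. Suppose the mean error near each state is at most a small multiple of $\epsilon$. Then any Lipschitz MR-CBF controller fixed before training keeps all trajectories from $\{h\ge\epsilon\}$ safe forever, except with probability $O(\gamma^{-n}\exp(-\epsilon/\gamma))$. With one input, this holds for all nominal controllers at once. With more inputs, a nominal controller adapted to the module may exploit its failures. For this case we give a threshold on the failure rate in terms of Lie brackets. It is valid for $\gamma\le\epsilon^\beta$ with any fixed $\beta>1$, and it is sharp up to constants under a genericity condition.

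## 1 Introduction

A robot that is controlled from camera images is only as safe as its perception allows. Learned perception modules are often accurate at most states and badly wrong at a few. After training, these mistakes are fixed functions of the state. A trajectory can linger where they occur, and a policy optimized with the module in the loop can steer toward them. It is therefore important to know which error statistics are enough for safety.

Control Barrier Functions (CBFs) [2] enforce safety by filtering a nominal input. Dean, Taylor, Cosner, Recht and Ames [1] introduced MR-CBFs, which tighten the filter in proportion to a worst-case perception error. Later work added backup sets and observers [3, 4], allowed errors of unknown size [5], and reduced conservatism and infeasibility [6, 7]. These guarantees are all expressed through error bounds that are never exceeded. Bounds of this kind for learned modules are derived in [8]. Stochastic CBFs treat noise that is renewed in time [9], and conformal methods give probabilistic guarantees relative to a calibration distribution [10, 11]. The authors of [1] describe pointwise bounds as necessary for safety, and they leave open how to use the mean error bounds common in machine learning.

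We treat the error of a trained module as a random field on the state space, drawn once. A single perception failure does not cause a violation, because the MR-CBF filter pushes the state inward wherever perception is accurate. To escape, a trajectory must link many failures together faster than it is pushed back. Safety thus becomes a percolation problem whose geometry is set by the dynamics. To our knowledge, safety filters have not been analyzed in this way.

Under the assumptions of Section 2, we make three contributions.

1. For errors with short-range dependence, a constant multiple of the mean error can replace the worst-case error in the MR-CBF. This holds for any fixed Lipschitz controller, and for all controllers simultaneously when there is one input (Theorem 1).
2. For any number of inputs, we give a failure rate below which no nominal controller defeats the filter, with high probability (Theorem 2). Under a genericity condition, a constant multiple of this rate can defeat it (Theorem 3).
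3. We apply these results to learning methods, including one whose worst-case error diverges as the data set grows.

The path counting in our proofs is a Peierls argument, as used for Lipschitz percolation [12]. The root-type scaling of the gain from sparse random sites is known from greedy lattice animals [13, 14]. Vehicle motion among random obstacles and targets is studied in [15, 16]. Definition 3 adapts the local stochastic noise model of fault-tolerant computation [17].

Section 2 reviews MR-CBFs, and Section 3 states the main results. Section 4 treats learning, and Section 5 gives examples. The main proofs are in the appendices.

## 2 Background

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m, \tag{1}$$
with safe set $\mathcal C=\{h\ge0\}$. Write $\dot h(x,u)=L_fh(x)+L_gh(x)u$. We assume throughout that:

- $f$, $g$ and $h$ are $C^\infty$;
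- $U$ is compact and convex with nonempty interior;
- $\mathcal C$ is nonempty and compact, and $\max_{u\in U}\dot h(x,u)>0$ wherever $h(x)=0$.

The controller receives a measurement $y=\mathbf p(x)$, where $\mathbf p$ is injective. A perception module $\widehat{\mathbf q}$ returns the estimate
$$\hat x=\widehat{\mathbf q}(\mathbf p(x))=x+e(x).$$
Let $\alpha$ be an extended class $\mathcal K$ function. Let $a=\mathfrak L_{L_fh}+\mathfrak L_{\alpha\circ h}$ and $b=\mathfrak L_{L_gh}$, where $\mathfrak L$ denotes a Lipschitz constant, assumed finite, on a neighborhood of $\mathcal C$. The MR-CBF constraint with constant parameter $\epsilon$ defines
$$K_\epsilon(\hat x)=\{u\in U:\ \dot h(\hat x,u)-\epsilon(a+b|u|)\ge-\alpha(h(\hat x))\}. \tag{2}$$
The filter of [1] projects a nominal input onto this set. Its guarantee [1, Theorem 2] assumes that $|e(x)|\le\epsilon$ on all of $\mathcal C$. We keep the filter and drop that assumption.

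**Definition 1 (Filtered trajectory).** A solution of (1) is *filtered* if, for almost every $t$, either $u(t)\in K_\epsilon(\hat x(t))$ or this set is empty. A family of trajectories is *safe from $\mathcal C_\epsilon$* if every member starting in $\mathcal C_\epsilon=\{h\ge\epsilon\}$ remains in $\mathcal C$ for all time.

Filtered trajectories cover every nominal controller, including those that know the module and the true state. They also cover every fallback rule for an infeasible constraint.

## 3 Measurement-Robust Safety with Unreliable Perception

In this section the module is random, and all probabilities refer to its training. We assume that $e$ is Borel and that the suprema below are measurable. For a length $\gamma>0$, define the *local error*
$$\bar e(x)=\sup\{|e(x')|:\ x'\in\mathcal C,\ |x'-x|\le\gamma\}.$$

**Definition 2 (Range).** A module has *range* $\gamma$ if the restrictions of $e$ to subsets of $\mathcal C$ at pairwise distances greater than $2\gamma$ are mutually independent.

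This holds when labels are independent and the estimate at $x$ uses only labels collected within distance $\gamma$ of $x$.

Positive constants $c,C,\epsilon_0$ depend on the data of Section 2, and on $\Lambda$, $\beta$ or $x^*$ where these appear. They do not depend on $\epsilon$, $\gamma$ or the module. We write
$$\delta(\epsilon,\gamma)=C\gamma^{-n}\exp(-\epsilon/\gamma).$$

**Theorem 1 (Mean error suffices).** *Let $\gamma\le\epsilon\le\epsilon_0$. Suppose the module has range $\gamma$ and*
$$\mathbb E\,\bar e(x)\le c\,\epsilon\qquad\text{for every }x\in\mathcal C.$$

*(i) Let $k:\mathbb R^n\to U$ be a deterministic $\Lambda$-Lipschitz controller with $k(x)\in K_\epsilon(x)$ whenever $0\le h(x)\le\epsilon$. With probability at least $1-\delta(\epsilon,\gamma)$, the solutions of $\dot x=f(x)+g(x)k(\hat x)$ are safe from $\mathcal C_\epsilon$.*

*(ii) If $m=1$, then with probability at least $1-\delta(\epsilon,\gamma)$, the family of all filtered trajectories is safe from $\mathcal C_\epsilon$.*

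One event covers every initial state in $\mathcal C_\epsilon$ and the infinite horizon. Only a first moment is assumed, yet the risk decays exponentially in $\epsilon/\gamma$. The mean is taken over training at each state, so systematic bias must still be small everywhere.

Part (ii) can fail with several inputs, because spare inputs let the state slide along the boundary in search of failures. To quantify this, we measure how often the error bound is violated.

**Definition 3 (Failure rate).** A module has *failure rate* $\rho$ at scale $\gamma$ if, for all $J$ and all $x_1,\dots,x_J\in\mathcal C$ at pairwise distances greater than $4\gamma$,
$$\mathbb P\big(\bar e(x_j)>\epsilon/2\ \text{ for all }j\big)\le\rho^J.$$

For a module of range $\gamma$, it is enough to check $J=1$. Nothing is assumed about the size of a failure.

Next we describe the sliding motions. Let $g_0=f$, and let $g_1,\dots,g_m$ be the columns of $g$. Near $\partial\mathcal C$, define
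$$w=\frac{\sum_{i=0}^m(L_{g_i}h)\,g_i}{\sum_{i=0}^m(L_{g_i}h)^2},\qquad X_i=g_i-(L_{g_i}h)\,w. \tag{3}$$
The *sliding fields* $X_i$ are tangent to the level sets of $h$. Let $\mathcal S_l(x)$ be the span at $x$ of their Lie brackets of length at most $l$, with $\mathcal S_0=\{0\}$. Put $r_l=\dim\mathcal S_l-\dim\mathcal S_{l-1}$, so that
$$r_1(x)=\operatorname{rank}\,[f(x)\ \ g(x)]-1\le m.$$
The *threshold* at $x$ is
$$\rho^\star(x)=\prod_{l\ge1}\min\Big\{1,\ \frac{\epsilon^{\,l}}{\gamma^{\,l-1}}\Big\}^{r_l(x)}. \tag{4}$$

The reason for (4) is as follows. One failure lets the state move outward by about $\gamma$, and the filter undoes this in time about $\gamma/\epsilon$. The number of $\gamma$-balls that can be reached by sliding in that time is about $1/\rho^\star$.

**Theorem 2 (Safety below the threshold).** *Fix $\beta>1$, and let $\epsilon\le\epsilon_0$ and $\gamma\le\epsilon^\beta$. Suppose the module has failure rate*
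$$\rho\le c\,\min\{\rho^\star(x):\ 0\le h(x)\le\epsilon\}$$
*at scale $\gamma$. With probability at least $1-\delta(\epsilon,\gamma)$, the family of all filtered trajectories is safe from $\mathcal C_\epsilon$.*

Call $x^*\in\partial\mathcal C$ *exposed* if $\dot h(x^*,u)<0$ for some $u\in U$.

**Theorem 3 (Failure above the threshold).** *Let $x^*$ be exposed with $r_1(x^*)\ge1$. Let $\gamma\le\epsilon\le\epsilon_0$ and $C\rho^\star(x^*)\le\rho\le1$. There is a module of range $\gamma$ such that:*

- *$\mathbb P(\bar e(x)>0)\le\rho$ for every $x\in\mathcal C$;*
- *with probability at least $1-\exp(-\epsilon/\gamma)$, some filtered trajectory travels from $\{h=\epsilon\}$ to $\{h=-\epsilon\}$.*

Our genericity condition is that some such $x^*$ maximizes every $\dim\mathcal S_l$ over a neighborhood of $\partial\mathcal C$. In that case $x^*$ attains the minimum in Theorem 2 for small $\epsilon$, and the two theorems match up to constants.

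For $\gamma\le\epsilon^2$, the factors with $l\ge2$ in (4) equal one. The condition of Theorem 2 then holds if
$$\rho\le c\,\epsilon^{r}, \tag{5}$$
where $r\le m$ is the largest value of $r_1$ near $\partial\mathcal C$. For fixed $\epsilon$, a fixed failure rate is therefore tolerated as $\gamma\to0$. A union bound over the safe set would require a rate of order $\gamma^n$.

Some independence is indispensable. Suppose $n\ge2$, and take $M$ well separated escaping trajectories near an exposed point. Choose one at random, and let the module report a maximizer of $h$ along it and the true state elsewhere. Each local error is nonzero with probability at most $1/M$, and $M\to\infty$ is possible as $\gamma\to0$. Yet an unsafe filtered trajectory always exists.

## 4 Learning Modules that Meet the Conditions

As in [1], suppose the training data are pairs $(\mathbf p(x_i),\,x_i+w_i)$, with fixed states $x_i$ and independent label noise $w_i$. We keep the restriction $\epsilon\le\epsilon_0$.

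**Corollary 1 (Local averaging).** *Let the module average the labels in each cell of a fixed partition of the measurement space. Suppose that:*

- *each cell meeting $\mathbf p(\mathcal C)$ contains at least $s$ samples and has a preimage of diameter at most $\gamma$;*
- *each ball of radius $\gamma$ meets at most $M$ of these preimages;*
- *$\mathbb Ew_i=0$ and $\mathbb E|w_i|^2\le\sigma^2$.*

*If $\gamma\le c\epsilon$ and $s\ge CM\sigma^2/\epsilon^2$, then the conclusions of Theorem 1 hold.*

*Proof.* The module has range $\gamma$. Bounding the largest of $M$ noise averages by the square root of their sum of squares gives $\mathbb E\bar e(x)\le\gamma+\sigma\sqrt{M/s}$. ∎

This density condition has the form of [1, Corollary 1]. Here it follows from finite variance alone, and no uniform error bound needs to hold.

The next result concerns a module that interpolates its noisy labels.

**Corollary 2 (Nearest neighbor).** *Let $\mathbf p$ be bi-Lipschitz with distortion $\chi$. Let the training states be the $N$ points of a cubic grid in a fixed ball containing a neighborhood of $\mathcal C$. Let the module return the label of the nearest training measurement. Suppose the noise is identically distributed and*
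$$\mathbb P(|w_1|>\epsilon/4)\le c\,(2\chi\sqrt n+1)^{-n}\,\epsilon^r.$$
*For fixed $\epsilon$, the probability that the family of all filtered trajectories is safe from $\mathcal C_\epsilon$ tends to one as $N\to\infty$. If the noise is unbounded, then at the same time $\sup_{\mathcal C}|e|\to\infty$ in probability.*

*Proof.* For grid spacing $\Delta$, the selected training state lies within $\gamma=\chi\sqrt n\,\Delta/2$ of the true state. The module therefore has range $\gamma$, and
$$\bar e(x)\le\gamma+\max\{|w_i|:|x_i-x|\le2\gamma\}.$$
The maximum has at most $(2\chi\sqrt n+1)^n$ terms. Once $\gamma\le\min\{\epsilon/4,\epsilon^2\}$, condition (5) holds, and $\delta(\epsilon,\gamma)\to0$. The last claim follows from $e(x_i)=w_i$. ∎

Theorem 2 also applies to learners that are stable but not local.

**Corollary 3 (Stable learners).** *Let $w_i\sim\mathcal N(0,\sigma^2I)$, and suppose $\mathbb E\bar e(x)\le\epsilon/4$ on $\mathcal C$. Suppose that for all $z_1,\dots,z_J\in\mathcal C$ at pairwise distances greater than $2\gamma$, the map $(w_i)_i\mapsto(e(z_j))_j$ is $\Gamma$-Lipschitz in the Euclidean norms. Then the module has failure rate $\exp(-\epsilon^2/(32\sigma^2\Gamma^2))$ at scale $\gamma$.*

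*Proof.* For $J$ points as in Definition 3, the sum of the local errors is a supremum of $\Gamma\sqrt J$-Lipschitz functions of the noise. Its mean is at most $J\epsilon/4$. By Gaussian concentration [20, Theorem 5.6], it exceeds $J\epsilon/2$ with probability at most $\exp(-J\epsilon^2/(32\sigma^2\Gamma^2))$. ∎

## 5 Examples

**One input.** The sliding fields are multiples of a single field, so $\rho^\star\ge\epsilon$ in every state dimension. Theorem 1(ii) applies, for example, to a planar Segway with bounded torque and a barrier satisfying Section 2. The unbounded safe set used in the experiment of [1] is outside our assumptions.

**Full actuation.** Let $\dot x=u$ with $|u|\le1$, $h=1-|x|^2$ and $n\ge3$. Every boundary point is exposed, and $\rho^\star=\epsilon^{n-1}$. At $\rho=C\rho^\star$, the module of Theorem 3 has mean error $O(\epsilon^{n-1})$, far below $\epsilon$. For small $\gamma$, each fixed controller as in Theorem 1(i) is safe with high probability. Nevertheless, with high probability some nominal input chosen with knowledge of the module passes through the filter and leaves $\mathcal C$.

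**A case where brackets matter.** Identify $\mathbb R^4$ with the quaternions. Let $\dot x=x(u_1+u_2\mathbf i+u_3\mathbf j)$ with $|u|\le1$ and $h=1-|x|^2$. The nonzero sliding fields are $x\mathbf i$ and $x\mathbf j$, and their bracket is $2x\mathbf k$. Hence
$$\rho^\star=\epsilon^2\min\{1,\ \epsilon^2/\gamma\}.$$
When $\gamma>\epsilon^2$, there is time between failures to search in the bracket direction, and the tolerated rate falls.

## 6 Conclusion

For modules with short-range errors, the MR-CBF filter gives infinite-horizon safety with high probability and without a uniform error bound. The mean error is enough for a fixed Lipschitz controller or a single input. Against controllers adapted to the module, the relevant quantity is the threshold (4).

The threshold is determined only up to constants, and these can depend strongly on $n$. Theorem 3 concerns the memoryless filter (2), so filters that detect outliers from past measurements may tolerate more failures. It remains open whether trained deep networks satisfy Definition 3 at a useful scale.

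## References

[1] S. Dean, A. J. Taylor, R. K. Cosner, B. Recht, A. D. Ames. Guaranteeing safety of learned perception modules via measurement-robust control barrier functions. CoRL, 2020. arXiv:2010.16001.

[2] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automat. Control* 62, 2017.

[3] R. K. Cosner, A. W. Singletary, A. J. Taylor, T. G. Molnar, K. L. Bouman, A. D. Ames. Measurement-robust control barrier functions: certainty in safety with uncertainty in state. IROS, 2021.

[4] D. R. Agrawal, D. Panagou. Safe and robust observer-controller synthesis using control barrier functions. *IEEE Control Syst. Lett.* 7, 2022.

[5] R. Nanayakkara, A. D. Ames, P. Tabuada. Safety under state uncertainty: robustifying control barrier functions. arXiv:2508.17226.

[6] X. Tan, R. Nanayakkara, P. Tabuada, A. D. Ames. A duality-based optimization formulation of safe control design with state uncertainties. arXiv:2603.26999.

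[7] R. Nanayakkara, A. D. Ames, P. Tabuada. A recursive CBF framework for safety under state uncertainty. arXiv:2609.18268.

[8] S. Dean, B. Recht. Certainty equivalent perception-based control. arXiv:2008.12332.

[9] A. Clark. Control barrier functions for complete and incomplete information stochastic systems. ACC, 2019.

[10] S. Yang, G. J. Pappas, R. Mangharam, L. Lindemann. Safe perception-based control under stochastic sensor uncertainty using conformal prediction. CDC, 2023.

[11] N. Jahanshahi, M. Chen. Control barrier-value functions under partial observability: safety guarantees via conformal prediction. arXiv:2608.13819.

[12] N. Dirr, P. W. Dondl, G. R. Grimmett, A. E. Holroyd, M. Scheutzow. Lipschitz percolation. *Electron. Commun. Probab.* 15, 2010.

[13] J. T. Cox, A. Gandolfi, P. S. Griffin, H. Kesten. Greedy lattice animals I: upper bounds. *Ann. Appl. Probab.* 3, 1993.

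[14] J. B. Martin. Linear growth for greedy lattice animals. *Stochastic Process. Appl.* 98, 2002.

[15] S. Karaman, E. Frazzoli. High-speed flight in an ergodic forest. ICRA, 2012.

[16] A. Adler, S. Karaman. The stochastic traveling salesman problem and orienteering for kinodynamic vehicles. ICRA, 2016.

[17] D. Gottesman. Fault-tolerant quantum computation with constant overhead. *Quantum Inf. Comput.* 14, 2014.

[18] A. Nagel, E. M. Stein, S. Wainger. Balls and metrics defined by vector fields I: basic properties. *Acta Math.* 155, 1985.

[19] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 1974.

[20] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

## Appendix A. The Boundary Layer and Chains of Failures

Zero is a regular value of $h$, and $\mathcal C$ is compact. Hence there is $\kappa\in(0,1]$ with $h(x)\ge4\kappa\operatorname{dist}(x,\partial\mathcal C)$ on $\mathcal C$. Set
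$$\mathcal L=\{0\le h\le\kappa\epsilon\},\qquad\eta=a\epsilon/4.$$
A *crossing* is a path in $\mathcal L$ from $\{h=\kappa\epsilon\}$ to $\{h=0\}$. Every trajectory that starts in $\mathcal C_\epsilon$ and leaves $\mathcal C$ contains a crossing.

**Lemma 1.** *For $\epsilon\le\epsilon_0$, any input permitted by Definition 1 at $x\in\mathcal L$ satisfies $\dot h\ge\eta-C|e(x)|$. If $|e(x)|\le\epsilon/2$, it satisfies $\dot h\ge\eta$.*

*Proof.* On $\mathcal L$ we have $\alpha(h(x))\le a\operatorname{dist}(x,\partial\mathcal C)\le\eta$. By strictness of the barrier, there is a constant $e_0\ge\epsilon_0$ such that $K_\epsilon(\hat x)\neq\emptyset$, and the Lipschitz bounds apply, whenever $x\in\mathcal L$ and $|e(x)|\le e_0$. In that case (2) gives, as in [1],
$$\dot h(x,u)\ge(\epsilon-|e(x)|)(a+b|u|)-\eta,$$
and both claims follow. If $|e(x)|>e_0$, the first claim holds for large $C$ because $\dot h$ is bounded. ∎

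**Lemma 2.** *Let $\mathsf d$ be a metric on $\mathcal L$ inducing the usual topology. Let $S\subset\mathcal L$ be a finite set of sites whose closed unit balls cover $\mathcal L$, and let some sites be randomly marked. Consider a possibly random family of continuous paths in $\mathcal L$. Suppose there are deterministic $A,R,\lambda,N\ge1$, $q\ge0$ and $\ell:S\times S\to[0,\infty]$ such that:*

- *(H1) $|h(x)-h(x')|\le A\gamma\,\mathsf d(x,x')$.*
- *(H2) Any $J$ sites at pairwise distances greater than $R$ are all marked with probability at most $q^J$.*
- *(H3) If a piece of a path starts within $R+2$ of $s$, ends within $1$ of $s'$, and meets no unit ball of a marked site strictly between its end times, then $h$ changes along it by at least $\gamma(\ell(s,s')-A)$.*
- *(H4) $\sum_{s'}\exp(-\lambda\ell(s,s'))\le N$ for every $s$.*

*If $qN\exp(\lambda A(R+4))\le1/2$, then the family contains no crossing, outside an event of probability at most $|S|\exp(\lambda(A-\kappa\epsilon/\gamma))$.*

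*Proof.* We may assume $\kappa\epsilon/\gamma>A$. Given a crossing $x:[0,T]\to\mathcal L$, put $\sigma_0=0$ and define recursively:

- $\tau_j$, the first time at or after $\sigma_{j-1}$ at which $x$ lies in the unit ball of a marked site, and $s_j$, one such site;
- $\sigma_j$, the last time at which $\mathsf d(x,s_j)\le R+2$.

Stop when $\sigma_j=T$ or when $\tau_{j+1}$ does not exist. If $\sigma_j<T$, the path stays at distance at least $R+2$ from $s_j$ from then on. The selected sites are therefore at pairwise distances greater than $R$, and the procedure ends with finitely many sites $s_1,\dots,s_J$.

By (H1), $h$ drops by at most $A(R+3)\gamma$ over each $[\tau_j,\sigma_j]$. Applying (H3) to the other $J+1$ pieces, and using $\ell\ge0$ for the first and last, gives
$$\sum_{j<J}\ell(s_j,s_{j+1})\le A(R+4)J+A-\kappa\epsilon/\gamma. \tag{6}$$
In particular $J\ge1$.

The indicator of (6) is at most the exponential of $\lambda$ times its right side minus its left side. By (H2) and (H4), the expected number of separated, marked sequences satisfying (6) is at most
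$$\sum_{J\ge1}|S|\,q^JN^{J-1}\exp\big(\lambda(A(R+4)J+A-\kappa\epsilon/\gamma)\big).$$
Summing the geometric series proves the claim. ∎

In both applications, $|S|\le C\gamma^{-n}$ and we take $\lambda\ge1/\kappa$. The bound is then at most $\delta(\epsilon,\gamma)$.

## Appendix B. Mean Error Safety Proof

We prove Theorem 1 by applying Lemma 2 to tubes around a deterministic flow.

**Step 1: a reference flow.** We construct a deterministic, compactly supported, $A_0$-Lipschitz field $F$ with $L_Fh=0$, such that the trajectories in question satisfy, in $\mathcal L$,
$$\dot h\ge\eta-A_0|e|,\qquad|\dot x-F(x)|\le A_0(|e|+|\dot h|). \tag{7}$$

In case (i), Lemma 1 with zero error gives $\dot h(x,k(x))\ge\eta$. The first inequality then follows from $|k(\hat x)-k(x)|\le\Lambda|e|$. Let $P(x)$ be the orthogonal projection onto $\nabla h(x)^\perp$. Take $F=P(f+gk)$, multiplied by a smooth cutoff equal to one near $\partial\mathcal C$. The second inequality follows from
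$$\dot x-F=Pg\,(k(\hat x)-k(x))+\dot h\,\nabla h/|\nabla h|^2.$$

In case (ii), the first inequality is Lemma 1. Near $\partial\mathcal C$ we have $\max_U\dot h\ge2\eta_0$ for a constant $\eta_0>0$. Put $\kappa_1=\eta_0/\operatorname{diam}U$ and
$$F=\psi\,(f-g\,L_fh/L_gh).$$
Here $\psi$ is smooth, has compact support in $\{L_gh\ne0\}$, and equals one at the points near $\partial\mathcal C$ where $|L_gh|\ge\kappa_1$. At those points, $\dot x-F=g\,\dot h/L_gh$. At the remaining points, every input gives $\dot h\ge\eta_0$, so the second inequality follows from boundedness.

**Step 2: an adapted metric.** Let $\varphi$ be the flow of $F$, and put $T=\gamma/\eta\le4/a$. Define $\mathsf d(x,x')$ as the infimal cost of a finite sequence of moves from $x$ to $x'$ in $\mathbb R^n$. Flowing for a time $\tau\in\mathbb R$ costs $|\tau|/T$, and jumping by a vector $v$ costs $|v|/\gamma$.

This is a length metric that induces the usual topology and satisfies $\mathsf d(x,x')\le|x-x'|/\gamma$. The Lipschitz function $\max\{h,0\}$ is invariant under the flow, so (H1) holds. Pulling each jump back along the flow shows that
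$$\mathsf d(x,x')\le D\ \Longrightarrow\ x'=\varphi_\sigma(x+v)\quad\text{with }|\sigma|\le(D+1)T,\ \ |v|\le C_D\gamma. \tag{8}$$

Discretizing $(\sigma,v)$ covers any ball of radius $2$ by a constant number $M$ of balls of radius $1/3$. By induction, a ball of integer radius $L$ is covered by $M^L$ such balls.

Let $S$ be a maximal $1$-separated subset of $(\mathcal L,\mathsf d)$. Then $|S|\le C\gamma^{-n}$, and any ball of radius $L$ contains at most $M^L$ sites.

**Step 3: marking.** Let $Z$ be a maximal $\gamma$-separated subset of $\mathcal C$ in the Euclidean metric. With a constant $C_1$ fixed in Step 4, set
$$I(s)=\int_{-2T}^{3T}\sum_{z\in Z}\bar e(z)\,\mathbf 1\{|z-\varphi_\tau(s)|\le C_1\gamma\}\,d\tau.$$
Mark $s$ if $A_0I(s)>\gamma/4$.

Let $\mu=\sup_{\mathcal C}\mathbb E\bar e$. At each $\tau$ the sum has a bounded number of terms, so $\mathbb EI(s)\le CT\mu$. By Markov's inequality, $s$ is marked with probability at most $q=C\mu/\epsilon$.

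The mark depends only on $e$ within $\mathsf d$-distance $C_1+4$ of $s$. For sites more than $R=2C_1+11$ apart, these regions are at Euclidean distance at least $3\gamma$. The range assumption gives (H2).

**Step 4: ascent away from marks.** Take a piece as in (H3), of positive duration. By closedness, each of its points is within distance $1$ of an unmarked site. Cut the piece into consecutive intervals, ending an interval when its duration reaches $T$ or when $\int|\dot h|$ reaches $\gamma$. The last interval may be incomplete.

We claim that $A_0\int|e|\le\gamma/4$ on every interval. Let an interval start at $x_0$, within distance $1$ of an unmarked site $s$, and measure time $\tau$ from its start. As long as $A_0\int_0^\tau|e|\le\gamma$, Grönwall's inequality and (7) give
$$|x(\tau)-\varphi_\tau(x_0)|\le(1+A_0)\exp(A_0T)\,\gamma. \tag{9}$$
By (8), there is a fixed $|\sigma|\le2T$ with $|x(\tau)-\varphi_{\tau+\sigma}(s)|\le(C_1-1)\gamma$, for a suitable constant $C_1$. So $|e(x(\tau))|$ is at most the integrand of $I(s)$ at time $\tau+\sigma$, and
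$$A_0\int_0^\tau|e|\le A_0I(s)\le\gamma/4.$$
Almost surely $e$ is bounded on $\mathcal C$, so the left side is continuous in $\tau$ and never reaches $\gamma$. This proves the claim.

By (7), the negative variation of $h$ on an interval is at most $\gamma/4$. There are three cases:

- If the duration is $T$, then $h$ rises by at least $\eta T-\gamma/4=3\gamma/4$.
- If the total variation is $\gamma$, then $h$ rises by at least $\gamma/2$.
- If the interval is incomplete, then $h$ drops by at most $\gamma/4$.

By (9), each interval moves the state by at most a constant $C_2$ in $\mathsf d$. With $J$ complete intervals, $h$ therefore changes by at least $\gamma(J/2-1/4)$, while the sites in (H3) satisfy $\mathsf d(s,s')\le R+3+C_2(J+1)$. Thus (H3) holds with $\ell=\mathsf d/(2C_2)$ and a large constant $A$. It also holds for pieces of zero duration.

The bound $M^L$ from Step 2 gives (H4), with constant $N$, once $\lambda$ is large. If $\mu\le c\epsilon$ with $c$ small, Lemma 2 applies. ∎

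## Appendix C. Proof of Safety Below the Threshold

We use the following form of the ball-box theorem.

**Theorem (Nagel, Stein and Wainger [18, Theorem 7]).** *Let $V_1,\dots,V_p$ be smooth vector fields on an open subset of $\mathbb R^n$, with integer degrees $d_j\ge1$. Suppose they span $\mathbb R^n$ everywhere, and each $[V_i,V_j]$ is a smooth combination of the fields of degree at most $d_i+d_j$. Let $B(x,\tau)$ be the set reachable from $x$ in unit time by $\dot z=\sum a_j(t)V_j(z)$ with $|a_j|<\tau^{d_j}$.*

*For each compact set there are $C,\tau_0>0$ with the following property. For $x$ in that set and $\tau\le\tau_0$, some $V_{j_1},\dots,V_{j_n}$ are independent at $x$ and satisfy*
$$B(x,\tau)\subset\Big\{\exp\Big(\sum_i\zeta_iV_{j_i}\Big)x:\ |\zeta_i|\le(C\tau)^{d_{j_i}}\Big\}.$$

*Proof of Theorem 2.* Take $\mathsf d(x,x')=|x-x'|/\gamma$, and let $S$ be a maximal $1$-separated subset of $\mathcal L$. Mark $s$ if $\bar e(s)>\epsilon/2$. Then (H1) holds, and (H2) holds with $R=4$ and $q=\rho$.

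Consider all solutions of (1) in $\mathcal L$ that satisfy $\dot h\ge\eta$ almost everywhere, start within $6\gamma$ of $s$, and end within $\gamma$ of $s'$. Zero duration is allowed. Let $\gamma\ell(s,s')$ be the infimum of the rise in $h$ over these solutions. Outside the marked balls we have $|e|\le\epsilon/2$, so Lemma 1 gives (H3).

It remains to prove that, for integers $L\ge1$,
$$\#\{s':\ell(s,s')<L\}\le\exp(CL)/\rho^\star(s). \tag{10}$$
For large $\lambda$, this gives (H4) with $N=C/\min_{\mathcal L}\rho^\star$, and Lemma 2 completes the proof.

Put $t=\gamma/\epsilon\le1$. A solution whose rise is less than $L\gamma$ has duration at most $CLt$ and satisfies $\int|\dot h|<L\gamma$. By (3), with $u_0=1$,
$$\dot x=\sum_{i=0}^mu_iX_i(x)+\dot h\,w(x).$$
Let $z$ solve $\dot z=\sum u_iX_i(z)$ from $s$ with the same input. It stays on a level set of $h$, and hence in $\mathcal L$. Grönwall's inequality gives $|x-z|\le\exp(CL)\gamma$.

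A ball of radius $\exp(CL)\gamma$ contains at most $\exp(C'L)$ sites. It is therefore enough to cover the possible endpoints of $z$ by $CL^C/\rho^\star(s)$ balls of radius $\gamma$.

Choose an integer $k\ge1$ with $(k+1)(1-1/\beta)\ge1$. Since $t\le\gamma^{1-1/\beta}$, we have $t^{k+1}\le\gamma$. Take as the $V_j$ all brackets of the $X_i$ of length at most $k$, with degree equal to length, together with the coordinate fields, with degree $k+1$. The hypotheses of the ball-box theorem hold near $\partial\mathcal C$. The endpoints of $z$ lie in $B(s,\tau)\cap\mathcal C$, where $\tau=CLt$.

If $\tau\le\tau_0$, the endpoints lie in a uniformly Lipschitz image of a box. They are covered by at most
$$CL^{n(k+1)}\prod_{i=1}^n\max\{1,\ t^{d_{j_i}}/\gamma\}$$
balls of radius $\gamma$. The factors are nonincreasing in the degree, and they equal one at degree $k+1$. By independence, at most $\dim\mathcal S_l(s)$ of the selected fields have degree at most $l$, for each $l\le k$. The product is therefore at most $1/\rho^\star(s)$.

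If $\tau>\tau_0$, then $1/t\le CL$. In this case all of $\mathcal C$ is covered by $C\gamma^{-n}\le Ct^{-n(k+1)}\le CL^{n(k+1)}$ balls. Since $\rho^\star\le1$, this proves (10). ∎

## Appendix D. Proof of Failure Above the Threshold

We prove Theorem 3 by constructing a module and a trajectory that searches for its failures.

**Step 1: admissible sliding fields.** The affine function $\dot h(x^*,\cdot)$ takes both signs on $U$. Hence $L_gh(x^*)\ne0$, and its zero hyperplane meets $\operatorname{int}U$. Since $r_1(x^*)\ge1$, this intersection contains an input $u^*$ with $v^*=f(x^*)+g(x^*)u^*\ne0$. Put $\nu=v^*/|v^*|^2$.

Choose $m$ affinely independent points of this intersection close to $u^*$. Extend them to smooth inputs $u^j(x)\in\operatorname{int}U$ with $\dot h(x,u^j(x))=0$, and let $Y_j=f+gu^j$. The vectors $(1,u^j(x))$ form a basis of
$$\Big\{(c_0,\dots,c_m):\ \sum_ic_iL_{g_i}h(x)=0\Big\}.$$
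So near $x^*$, the $Y_j$ and the $X_i$ are smooth combinations of each other, and they define the same spaces $\mathcal S_l$.

Also choose $u^-\in U$ close to $u^*$ with $\dot h(x^*,u^-)<0$. We work in a small fixed ball $\mathcal O$ around $x^*$.

**Step 2: many reachable points.** Choose brackets $Z_1,\dots,Z_k$ of the $Y_j$ that are independent at $x^*$, with $r_l(x^*)$ of them of length $l$. Write $l_i$ for their lengths and $\bar l=\max_il_i$.

*Claim.* For $x\in\mathcal O$ and $t\le t_0$, following the $Y_j$ forward for a total time in $[t,2t]$ reaches at least $\prod_i\max\{1,\ c\,t^{l_i}/\gamma\}$ points at pairwise distances at least $2\gamma$.

To prove this, consider the free nilpotent Lie group of step $\bar l$ with generators $y_1,\dots,y_m$. For a bracket-generating family, some composition of flows has full rank, as a function of the flow times, at some positive times [19]. So some map
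$$\Pi(\sigma)=\exp(\sigma_1y_{j_1})\cdots\exp(\sigma_Dy_{j_D})$$
is a submersion at a positive vector $\sigma^0$. By dilation we may assume $\sum_i\sigma^0_i=3/2$.

Let $z_i$ be the formal brackets corresponding to the $Z_i$. For $\xi$ in a small cube about $0$ in $\mathbb R^k$, there are smooth positive times $\sigma(\xi)$, with sum in $[1,2]$ and $\sigma(0)=\sigma^0$, such that
$$\Pi(\sigma(\xi))=\Pi(\sigma^0)\exp\Big(\sum_i\xi_iz_i\Big).$$
Let $\Phi(x,t,\xi)$ be the point reached from $x$ by following $Y_{j_1},\dots,Y_{j_D}$ for the times $t\sigma(\xi)$. The Campbell–Hausdorff formula gives
$$\Phi(x,t,\xi)=\exp\Big(\sum_i\xi_it^{l_i}Z_i\Big)\Phi(x,t,0)+t^{\bar l+1}E(x,t,\xi),$$
with $E$ smooth.

In the variables $\zeta_i=\xi_it^{l_i}$, we get $\partial\Phi/\partial\zeta_i=Z_i(x)+O(t)$. For small $\mathcal O$ and $t_0$, it follows that $|\Phi(\zeta)-\Phi(\zeta')|\ge c|\zeta-\zeta'|$ on a box with sides proportional to $t^{l_i}$. A grid in this box proves the claim.

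**Step 3: the module.** Let $x^\circ$ maximize $h$. Then $\nabla h(x^\circ)=0$ and $h(x^\circ)>0$, so $K_\epsilon(x^\circ)=U$ for small $\epsilon$.

Take a homogeneous Poisson process with mean $\rho$ points per ball of radius $2\gamma$. Let $\mathcal F$ be the union of the closed $\gamma$-balls around its points. Set $\hat x=x^\circ$ on $\mathcal F$, and $\hat x=x$ elsewhere. Since $\mathbf p$ is injective, this defines a module. It has range $\gamma$, and $\mathbb P(\bar e(x)>0)\le\rho$.

There is a constant $B$ such that, on $\mathcal O\cap\{h\ge-\epsilon\}$, every $u\in U$ with $\dot h(x,u)\ge B\epsilon$ lies in $K_\epsilon(x)$. Define
$$\widetilde Y_j=Y_j+B\epsilon\,g\,(L_gh)^\top/|L_gh|^2.$$
For small $\epsilon$, these fields use inputs in $U$ and satisfy $\dot h=B\epsilon$. The filter therefore permits them on $\mathcal O\cap\{h\ge-\epsilon\}$, both inside and outside $\mathcal F$. It permits $u^-$ inside $\mathcal F$.

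By the choices in Step 1, we may assume that all these velocities satisfy $\langle\nu,\dot x\rangle\in[1/2,2]$ on $\mathcal O$. There is also a constant $c_1\in(0,1]$ such that applying $u^-$ for a time of order $\gamma$ lowers $h$ by $c_1\gamma$ while moving the state by less than $\gamma/2$.

**Step 4: the escape.** Start near $x^*$ on $\{h=\epsilon\}$. Let $t=\theta\gamma/\epsilon$ for a small constant $\theta$, and run $J=\lceil8\epsilon/(c_1\gamma)\rceil$ stages.

In a stage starting at $x$, take the paths from Step 2 and replace each $Y_j$ by $\widetilde Y_j$. Their endpoints move by at most $C\epsilon t=C\theta\gamma\le\gamma/2$. The open balls of radius $\gamma/2$ around the new endpoints are thus disjoint, and there are at least $c_\theta/\rho^\star(x^*)$ of them. Proceed as follows.

1. If one of these balls contains a Poisson point, call the stage *successful*. Travel to the center of the first such ball. This ball lies in $\mathcal F$, so apply $u^-$ and lower $h$ by $c_1\gamma$.
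2. Otherwise, travel to the center of the first ball.
3. In either case, finish by following $\widetilde Y_1$ for time $10t$.

The total duration is at most $C(\theta+\epsilon)$, so the path stays in $\mathcal O$ when $\theta$ and $\epsilon_0$ are small. The rise of $h$ in one stage is at most $12B\theta\gamma$. Fix $\theta$ so that this is at most $c_1\gamma/4$, and then take $\epsilon_0<\theta/|\nu|$.

The balls examined in a stage lie in the slab $\{x':0<\langle\nu,x'-x\rangle<5t\}$, and the stage ends beyond this slab. Each stage therefore examines a region disjoint from all earlier ones. Conditional on any of the finitely many possible histories, it succeeds with probability at least
$$1-\exp\big(-4^{-n}c_\theta\,\rho/\rho^\star(x^*)\big).$$
This is at least $3/4$ when the constant $C$ in the theorem is large.

By Hoeffding's inequality, at least half of the stages succeed with probability at least $1-\exp(-J/8)\ge1-\exp(-\epsilon/\gamma)$. On this event, $h$ falls by at least $Jc_1\gamma/4\ge2\epsilon$. Stopped when it first reaches $\{h=-\epsilon\}$, the path is the required filtered trajectory. ∎
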